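# Near-Optimal Test Selection in Polynomial Time under Correlated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI that chooses which tests a human decision-maker sees also determines what that human learns. When features are correlated, finding the best policy is NP-hard, and known algorithms with guarantees take time exponential in the number of tests or in the horizon. We show that near-optimal policies can nevertheless be computed in polynomial time. For Gaussian features and squared loss, we give an efficient additive approximation scheme for arbitrary learning curves and discount factors. With one test per round, it works for every covariance matrix. With any fixed number of tests per round, it works when the covariance is well conditioned or comes from a few latent factors. Some restriction is necessary: with two tests per round, the best error attainable in polynomial time at distance $\rho$ from a factor model is $\Theta(\rho)$, unless P = NP. For gradual learners with diminishing returns, we remove the covariance restriction whenever learning cannot hurt or the AI plans against the worst-case signs of the human's errors.

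## 1 Introduction

Decision-support systems often choose the evidence on which a person acts. People learn from that evidence, so each recommendation affects later decisions as well as the current one. Noti et al. [2025] formalized this tradeoff and solved it for independent features: a fixed set of tests is optimal, and it can be found in $O(n\log n)$ time for $n$ tests.

No comparable algorithm is known for correlated features. Guan et al. [2026] showed that fixed sets can then be arbitrarily bad, and that optimal policies generically explore and then commit. They also proved NP-hardness and ruled out an FPTAS, which they interpreted as precluding efficient near-optimal planning. Their dynamic program uses $O(T^n)$ states for a horizon of $T$ rounds. However, their hard instances have a growing test budget and a human with nothing to learn. The complexity of deciding *what to teach, and when,* remained open even for one test per round.

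In this work, we give an approximation scheme for that problem. The exponent in its running time is an absolute constant. The main idea is that a near-optimal policy shows all but a few tests only in proportion to the human's error about them. Under such a policy, the human's beliefs affect the loss through a bounded number of directions, which can be computed in advance.

To see the difficulty, consider a physician who slightly underweights each of several hundred markers of inflammation. No single mistake matters, but the markers are correlated, so together the mistakes bias the reading of every test. The AI cannot ignore these markers, and it cannot enumerate their joint exposure counts. Our algorithm tracks their combined effect.

Our contributions are:

1. Reduce planning to a state space whose dimension is independent of the number of tests and of the horizon (Theorem 3.3).
2. Give an efficient approximation scheme for every covariance with one test per round, and for well-conditioned or factor covariances with any fixed budget (Theorem 4.1).
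3. Show that, unless P = NP, the scheme cannot cover all covariances with two tests, be fully polynomial, or be purely multiplicative (Theorems 5.1 and 5.2).
4. Handle all covariances and fixed budgets for gradual learners, when learning cannot hurt or only the magnitudes of errors are known (Theorem 6.1).

## 2 Model and Problem Setup

### 2.1 Model

We use the Gaussian squared-loss model of Guan et al. [2026]. Features are $\mathbf x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. The label is $Y=\sum_j a_jx_j$ plus independent mean-zero noise of variance $\sigma^2$. A policy $\pi$ is a sequence of *feasible* sets $S_t\subseteq[n]$, meaning $|S_t|\le k$. In round $t$ the human sees the features in $S_t$, imputes the others by conditional expectation, and predicts linearly.

After $m$ exposures to feature $j$, the human's coefficient is $a_j-\theta_j(m)e_j$. Here $e_j$ is the initial error, and the learning curve $\theta_j:\mathbb N\to[0,1]$ is non-increasing with $\theta_j(0)=1$. Guan et al. take $\theta_j=\sqrt\phi$ for a common curve $\phi$. Let $m_j(t)$ count the exposures before round $t$. The goal is to minimize the discounted squared loss $J(\pi)$, with discount factor $\delta\in(0,1)$. Write $H=1/(1-\delta)$ and $w_t=\delta^t/H$.

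We view linear combinations of features as vectors with inner product $\langle u,v\rangle=\mathbb E[uv]$. Imputation is then the orthogonal projection $P_S$ onto the span of $\{x_j:j\in S\}$. Define

$$u_j=e_jx_j,\qquad E(\mathbf m)=\sum_j\theta_j(m_j)u_j,\qquad E_t=E(\mathbf m(t)).$$

A human with error $E$ predicts $P_S(Y-E)$, so the expected loss is

$$\sigma^2+\|Y\|^2-r(S,E),\qquad\text{where }\ r(S,E):=\|P_SY\|^2-\|P_SE\|^2 .\tag{1}$$

We call $r$ the reward. The *value* $V(\pi)=\sum_tw_t\,r(S_t,E_t)$ satisfies $J(\pi)/H=\sigma^2+\|Y\|^2-V(\pi)$. The optima $J^\star$ and $V^\star$ are attained, by compactness.

**Definition 2.1.** Let

$$\Lambda=\max\Big\{\|Y\|^2,\ \max_{s\in[0,1]^n}\Big\|\sum_js_ju_j\Big\|^2\Big\}.$$

A policy is *$\varepsilon$-optimal* if $J(\pi)\le J^\star+\varepsilon\Lambda H$, or equivalently $V(\pi)\ge V^\star-\varepsilon\Lambda$.

Thus $\Lambda$ is the larger of the signal variance and the worst excess loss of a partly trained human who sees every feature. If correlations are nonnegative and $|e_j|\le a_j$ for all $j$, then $\Lambda$ equals the signal variance. Since $J^\star\ge\sigma^2H$, an $\varepsilon$-optimal policy is within a factor $1+\varepsilon\Lambda/\sigma^2$ of optimal.

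Inputs are rational and written in binary, and learning curves are given by an evaluation oracle. A policy is output as a list of sets with repetition counts, with the last set repeated forever. Numerical quantities are needed only to polynomially many bits, and we suppress this rounding.

### 2.2 Warm Up: Many Small Errors

Let $\Sigma=\frac12(I+\mathbf 1\mathbf 1^\top)$, $a_j=e_j=1/n$, $k=1$ and $H=n$, so that $\Lambda\approx1/2$. Suppose learning is *one-shot*, meaning $\theta_j(1)=0$. If a fraction $s$ of the features has not been shown, every test has reward $(1-s^2)/4+O(1/n)$.

A policy that uses $o(n)$ distinct tests therefore has value $o(1)$. Showing all tests in turn has limiting value $\frac14\int_0^\infty\exp(-z)\,(1-(1-z)_+^2)\,dz\approx0.18$. So we cannot restrict attention to a few features. On the other hand, one number describes the state of this instance. We next show that a bounded number of them suffices much more generally.

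## 3 A Few Directions of Human Error Suffice

We first assign each feature a share of the human's total error.

**Lemma 3.1 (Error weights).** In polynomial time one can compute $\mu_1,\dots,\mu_n>0$ with $\sum_j\mu_j\le7\Lambda$ and

$$\Big\|\sum_js_ju_j\Big\|^2\le\sum_j\mu_js_j^2\qquad\text{for all }s\in\mathbb R^n.\tag{2}$$

Here we exclude the trivial case $\Lambda=0$. In this section and in the analysis of our algorithms, we rescale so that $\max\{\|Y\|^2,\sum_j\mu_j\}=1$. An error of $\varepsilon$ in these units is at most $7\varepsilon\Lambda$.

**Assumption 3.2.** One of the following holds.

- **(a)** $k=1$ and $\Sigma$ is arbitrary. We then set $\kappa=1$.
- **(b)** All eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
- **(c)** $\Sigma=FF^\top+\Psi$, where $F\in\mathbb R^{n\times\nu}$ is given and $\Psi$ is diagonal with entries at least $1/\kappa$.

Set $\nu=0$ in cases (a) and (b). Case (c) includes the equicorrelated matrices in the experiments of Guan et al. A quantity is *bounded* if it is at most a computable function of $k,\kappa,\nu$ and $1/\varepsilon$. A computation is *efficient* if its running time is a bounded multiple of a fixed polynomial in the input length.

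For $\varepsilon\in(0,1)$, define a horizon and a quota for each feature:

$$T=\lceil H\ln(1/\varepsilon)\rceil,\qquad q_j=k\mu_jT/\varepsilon^2 .$$

A policy *has core $U$* if $m_j(T)\le q_j$ for every $j\notin U$. For a subspace $W$ with projection $P_W$, let

$$V_W(\pi)=\sum_{t<T}w_t\,r(S_t,P_WE_t).$$

**Theorem 3.3 (Dimension reduction).** Under Assumption 3.2, one can efficiently compute at most $n+1$ pairs $(U,W)$, with $|U|$ bounded, $Y\in W$ and $\dim W\le1+|U|+4k\kappa/\varepsilon^7$, such that:

1. For some pair, there is a policy with core $U$ and value at least $V^\star-5\varepsilon$.
2. For every pair and every policy $\pi$ with core $U$, we have $|V(\pi)-V_W(\pi)|\le5\varepsilon$.

In case (a), $|U|\le1$.

The features that exceed their quotas carry little error in total, so showing them teaches almost nothing, and a few tests can take over their role. The remaining exposures are dominated by the operator $\sum_j\mu_j\,x_j\otimes x_j$. Its trace is at most one for every $\Sigma$, so it has few large eigenvalues. The proof is in Appendix A.3.

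## 4 Near-Optimal Policies Can Be Computed Efficiently

We now state our main result.

**Theorem 4.1 (Efficient approximation scheme).** Under Assumption 3.2, for arbitrary learning curves and any discount factor, a deterministic algorithm finds an $\varepsilon$-optimal policy in time

$$f(k,\kappa,\nu,1/\varepsilon)\cdot(\text{input length})^{O(1)},$$

where $f$ is computable. The policy commits to one set of tests after $O(H\log(2/\varepsilon))$ rounds.

The running time is polynomial in $n$ and $\log H$. When $\Lambda/\sigma^2$ is at most a constant, the theorem gives a multiplicative $(1+\varepsilon)$-approximation.

The algorithm builds the policy feature by feature rather than round by round. For each pair $(U,W)$ it takes four steps.

1. Group the features into a bounded number of nearly interchangeable types.
2. For each of a bounded number of phases, guess roughly how often each combination of types is shown.
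3. Use linear programming to choose exposure counts that meet guessed totals and guessed values of $P_WE$.
4. Arrange these exposures into feasible sets.

It returns the best policy found. Part 2 of Theorem 3.3 is essential here. The constructed policy may teach entirely different features from the optimal one, so the dimension reduction must hold for all policies that respect the quotas. See Appendices A.4 and A.5.

The guarantee degrades linearly when a factor model is only approximately correct.

**Corollary 4.2 (Approximate factor models).** Suppose we are given a correlation matrix $\Sigma_0$ as in case (c), and $(1-\rho)\Sigma_0\preceq\Sigma\preceq(1+\rho)\Sigma_0$ with $\rho\le1/2$. Then an $(\varepsilon+16\rho)$-optimal policy can be computed efficiently.

## 5 Computational Complexity

The dependence on $\rho$ in Corollary 4.2 is optimal up to a constant.

**Theorem 5.1 (Two tests are hard).** There is a constant $c>0$ with the following property. Fix a rational $\rho\in(0,1/2]$ and an integer $L\ge1$. Finding a $c\rho$-optimal policy is NP-hard for instances with $k=2$, $H=O(n)$, $\theta_j(m)=(1-m/L)_+$, and

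$$(1-\rho)\Sigma_0\preceq\Sigma\preceq(1+\rho)\Sigma_0,\qquad\Sigma_0=\tfrac12(I+\mathbf 1\mathbf 1^\top).$$

For arbitrary covariances, then, one test admits an approximation scheme and two tests do not. The hard matrices are a rank-one matrix plus a well-conditioned one, so cases (b) and (c) cannot be combined by addition. In the reduction, some of the human's errors offset others. The AI must correct the harmful errors while disturbing few helpful ones, which encodes three-dimensional matching.

The form of the guarantee in Theorem 4.1 is also necessary.

**Theorem 5.2.** Unless P = NP:

1. No algorithm finds $\varepsilon$-optimal policies in time polynomial in the input length and $1/\varepsilon$, even for $k=1$.
2. No polynomial-time algorithm guarantees $J(\pi)\le2^nJ^\star$, even for $k=1$.
3. For some constant $\varepsilon>0$, no polynomial-time algorithm finds $\varepsilon$-optimal policies when $k$ is part of the input.

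All three statements hold when the eigenvalues of $\Sigma$ lie in $[1/4,7/4]$.

Part 3 is a small modification of the reduction of Guan et al. In the other results, the single-round problem is easy and the hardness comes from learning. Proofs are in Appendices A.6 and A.7.

## 6 Every Covariance Is Tractable When Gradual Learning Cannot Hurt

Theorem 5.1 relies on errors that are worth preserving. We consider two settings without such errors.

- **Harmless learning.** For every feasible $S$, the quantity $\|P_S\sum_js_ju_j\|$ is non-decreasing in each $s_j\in[0,1]$.
- **Unknown signs.** The AI knows only that the error on coefficient $j$ has magnitude at most $\theta_j(m_j)|e_j|$. Each round is charged the largest loss consistent with these bounds.

**Theorem 6.1.** Fix $k$ and $\varepsilon$. Suppose every $\theta_j$ is convex and $1-\theta_j(1)\le\eta$. In either setting, and for every $\Sigma$, a randomized algorithm finds a policy whose expected objective is within $(\varepsilon+14\sqrt\eta)\Lambda H$ of the optimum. Its running time is polynomial in the input length and $H$.

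Geometric learning $\theta(m)=\alpha^{-m}$ is convex with $\eta=1-1/\alpha$. The curves in Theorem 5.1 are convex with $\eta=1/L$, so gradual learning alone does not make the problem tractable. The policy has $O(1/\varepsilon^2)$ phases and samples from a fixed distribution over test sets in each. See Appendix A.8.

## 7 Related Works

**Test Selection for Human Decision-Makers.** The model is due to Noti et al. [2025] and, with correlation, to Guan et al. [2026]. Equation (1) restates the latter's loss formula. Guo and Spiess [2026] study which features to highlight for a given decision. Without human error, the problem is subset selection for regression [Das and Kempe, 2011]. To our knowledge, no polynomial-time approximation scheme was known for the dynamic problem with correlated features.

**Planning with Evolving Rewards.** In rested bandits, an arm's reward depends on its own history [Heidari et al., 2016]. Genalti et al. [2026] let arms influence their neighbors in a graph. They solve planning for disjoint cliques and prove NP-hardness in general, with a reduction similar in spirit to that of Theorem 5.2(1). Our interactions are signed and weighted, and we use the fact that they are inner products.

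**Approximation Schemes.** Several of our tools are standard. Lemma 3.1 is a Grothendieck factorization [Nesterov, 1998; Tropp, 2009]. Spectral truncation and greedy sparse approximation come from work on weak regularity and approximate Carathéodory theorems [Frieze and Kannan, 1999; Oveis Gharan and Trevisan, 2012; Barman, 2015]. Matching additive signatures across a few phases follows Fu et al. [2018] and Segev and Singla [2021]. We fill test sets by the wrap-around rule of McNaughton [1959]. The main new step is the reduction to error-weighted quotas, which makes spectral truncation valid without any rank assumption on $\Sigma$.

## 8 Discussion

**Relaxing Assumptions.** Gaussianity enters only through Equation (1). The results therefore hold for any centered features with finite variance if the human imputes by least squares.

**Limitations.** Our bound on $f$ grows faster than exponentially in $1/\varepsilon$. Theorem 4.1 is a complexity result, and we have not implemented it. The additive guarantee is weak when $\Lambda$ greatly exceeds the optimal per-round loss, and Theorem 6.1 is informative only for small $\eta$.

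**Open Questions.** We do not know whether factor models admit a scheme that is also polynomial in $k$, or whether the error weights can be learned from the human's decisions while teaching.

## Appendix A: Proofs

### A.1 Error Weights and Phases

*Proof of Lemma 3.1.* Let $Q$ be the Gram matrix of the $u_j$. Semidefinite duality, followed by the $\pi/2$ theorem for positive semidefinite matrices [Nesterov, 1998], gives

$$\min_{\operatorname{diag}(\mu)\succeq Q}\sum_j\mu_j=\max_{X\succeq0,\ X_{jj}=1}\operatorname{tr}(QX)\le\frac\pi2\max_{s\in\{\pm1\}^n}s^\top Qs .$$

A sign vector is the difference of two vectors in $\{0,1\}^n$, so $s^\top Qs\le4\Lambda$. Since $2\pi<7$, it suffices to solve the minimization approximately and round upward. ∎

We now use the rescaled units, in which $\|Y\|\le1$, $\sum_j\mu_j\le1$ and $\|E(\mathbf m)\|\le1$. By (2),

$$\|E(\mathbf m)-E(\mathbf m')\|^2\le\sum_j\mu_j\,|\theta_j(m_j)-\theta_j(m_j')|.\tag{3}$$

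For $v,v'$ in the unit ball, $|r(S,v)|\le1$ and

$$|r(S,v)-r(S,v')|\le2\|P_S(v-v')\|.\tag{4}$$

The horizon satisfies $\delta^T\le\varepsilon$ and $T\le H/\varepsilon$. Bernoulli's inequality gives

$$|w_t-w_{t'}|\le(w_t+w_{t'})\,|t-t'|/H.\tag{5}$$

Along a policy, the *potential* $\Phi_t=\sum_j\mu_j\theta_j(m_j(t))\in[0,1]$ is non-increasing. By (3), $\|E_t-E_{t'}\|^2\le|\Phi_t-\Phi_{t'}|$.

**Lemma A.1 (Phases).** For any policy, the rounds $0,\dots,T-1$ split into at most $4/\varepsilon^2$ intervals $[t_p,t_{p+1})$, called phases, such that:

1. Rounds $t,t'$ in the same phase satisfy $|t-t'|\le\varepsilon H$ and $|\Phi_t-\Phi_{t'}|\le\varepsilon^2$.
2. If phase $p$ has more than one round, then $\Phi_{t_p}-\Phi_{t_{p+1}}\le\varepsilon^2$.

*Proof.* Label round $t$ by $(\lfloor\Phi_t/\varepsilon^2\rfloor,\lfloor\Phi_{t+1}/\varepsilon^2\rfloor,\lfloor t/(\varepsilon H)\rfloor)$. Each coordinate is monotone and changes at most $1/\varepsilon^2$ times. Rounds with equal labels therefore form at most $1+3/\varepsilon^2$ intervals, which satisfy part 1. If rounds $t$ and $t+1$ share a label, its first two coordinates are equal. This gives part 2. ∎

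### A.2 Types of Features

Under Assumption 3.2, $\Sigma_{SS}\succeq I/\kappa$ for every feasible $S$. Moreover, $\|P_Sv\|^2=b^\top\Sigma_{SS}^{-1}b$ with $b=(\langle x_j,v\rangle)_{j\in S}$.

Put $\zeta=\varepsilon/(3k^2\kappa^2)$. Suppose $A,A'\succeq I/\kappa$ have order at most $k$, the vectors $b,b'$ have entries in $[-1,1]$, and all corresponding entries differ by at most $\zeta$. Then $\|A^{-1}-A'^{-1}\|\le\kappa^2k\zeta$, so

$$|b^\top A^{-1}b-b'^\top A'^{-1}b'|\le k^2\kappa^2\zeta+2k\kappa\zeta\le\varepsilon.\tag{6}$$

Given a partition $\mathcal T$ of $[n]$ into *types*, the *profile* of $S$ is the vector $(|S\cap\tau|)_{\tau\in\mathcal T}$.

**Lemma A.2 (Types).** Let $W$ have bounded dimension $d$. One can efficiently compute a partition into a bounded number of types such that feasible sets $S,S'$ with equal profiles satisfy

$$\big|\|P_Sv\|^2-\|P_{S'}v\|^2\big|\le\varepsilon\qquad\text{for all }v\in W\text{ with }\|v\|\le1 .$$

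In case (b), one also obtains a set $B(W)$ of bounded size such that $\|P_Sv\|^2\le\|P_{S\cap B(W)}v\|^2+\varepsilon$ for all such $S$ and $v$.

*Proof.* In case (c), let $f_j$ be row $j$ of $F$, so $\|f_j\|\le1$. In case (a), let $f_j=0$. In both cases, group features by the cell containing $(P_Wx_j,f_j)$ in a grid whose cells have diameter $\zeta/2$. Pair the members of $S$ and $S'$ by type. Corresponding inner products with $v$ differ by at most $\zeta/2$. Corresponding off-diagonal entries $f_i\cdot f_j$, if there are any, differ by at most $\zeta$. Now apply (6).

In case (b), $\sum_j\langle x_j,v\rangle^2\le\kappa\|v\|^2$ for all $v$. Hence $B_0=\{j:\|P_Wx_j\|>\zeta\}$ has at most $\kappa d/\zeta^2$ members. Likewise, the graph joining $i$ and $j$ when $|\Sigma_{ij}|>\zeta$ has degree at most $\kappa/\zeta^2$. Let $B(W)$ consist of the features within distance $k$ of $B_0$. Its size is bounded.

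Given $S$, let $S_1$ be the union of those components of the induced graph on $S$ that meet $B_0$. Then $S_1\subseteq S\cap B(W)$. Set to zero the entries of $\Sigma_{SS}$ between $S_1$ and $S\setminus S_1$, and the entries of $b$ outside $S_1$. Each entry changes by at most $\zeta$, and the resulting block-diagonal matrix is still at least $I/\kappa$. By (6),

$$\|P_{S\cap B(W)}v\|^2\le\|P_Sv\|^2\le\|P_{S_1}v\|^2+\varepsilon\le\|P_{S\cap B(W)}v\|^2+\varepsilon.$$

Give each member of $B(W)$ its own type, and put all other features in one type. ∎

### A.3 Dimension Reduction

*Proof of Theorem 3.3, part 1.* Take an optimal policy and let $Z=\{j:m_j(T)>q_j\}$. There are at most $kT$ exposures before round $T$, so $\sum_{j\in Z}\mu_j\le\varepsilon^2$. By (3) and (4), arbitrary changes to the counts on $Z$ change the reward of any set by at most $2\varepsilon$.

**Case (a).** The candidate cores are $\emptyset$ and the singletons. Replace all actions from round $T$ onward by $\emptyset$, losing at most $\varepsilon$. Consider the *frozen model*, in which features in $Z$ are never learned. Every policy's frozen value is within $2\varepsilon$ of its true value.

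Call an action *idle* if it is a subset of $Z$. Idle actions do not change the frozen state. Let $A_0,\dots,A_{L-1}$ be the policy's non-idle actions in order, and let $\bar E_l$ be the frozen error after $l$ of them. Let $G_l$ be the best frozen value, starting from that state, among policies of the following form: play $A_l,\dots,A_{l'-1}$ for some $l\le l'\le L$, then repeat one idle action forever.

Let $R_t$ be our policy's frozen value from round $t$ onward, so that $R_t=(1-\delta)r(S_t,\bar E_l)+\delta R_{t+1}$, where $l$ non-idle actions precede round $t$. We prove $R_t\le G_l$ by backward induction.

- At $t=T$, we have $R_T=0\le G_L$, since $\emptyset$ is idle.
- If $S_t$ is idle, then both $r(S_t,\bar E_l)$ and $R_{t+1}$ are at most $G_l$.
- Otherwise, $R_t\le(1-\delta)r(A_l,\bar E_l)+\delta G_{l+1}\le G_l$.

A policy attaining $G_0$ thus has true value at least $V^\star-5\varepsilon$. Only its final action can exceed a quota, so that action is a core.

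**Case (b).** Let $U=B(\operatorname{span}Y)$, and delete $Z\setminus U$ from every set. The new policy has core $U$. By Lemma A.2, deletion lowers $\|P_SY\|^2$ by at most $\varepsilon$. For a fixed $E$, it cannot raise $\|P_SE\|^2$. Counts change only on $Z$, so the total loss is at most $3\varepsilon$.

**Case (c).** Group features by the cell containing $(f_j,\langle x_j,Y\rangle)$ in a grid whose cells have diameter $\zeta/2$. The number $K$ of groups is bounded. Call $j$ *light* if $\mu_j\le\min\{\zeta^2/16,\varepsilon^2/(kK)\}$. Let $U$ contain all features that are not light, together with $k$ light representatives of each group. If a group has fewer than $k$ light members, take all of them. Then $|U|$ is bounded.

In each set, successively replace every member of $Z\setminus U$ by a representative of its group that is not already present. This is possible because that group has $k$ representatives. The new policy has core $U$.

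For $E=\sum_is_iu_i$ with $s\in[0,1]^n$, we have

$$\langle x_j,E\rangle=f_j\cdot h+\Psi_{jj}s_je_j,\qquad h=\sum_is_ie_if_i,\qquad\|h\|\le\|E\|\le1 .$$

For light $j$, (2) gives $|e_j|\le\sqrt{\mu_j}\le\zeta/4$. Hence light features in one group have inner products with $E$ that differ by at most $\zeta$. Applying (6) to $Y$ and to $E$ shows that the new set's reward at $E$ is within $2\varepsilon$ of the old one.

Counts change only on $Z$ and the representatives, whose total weight is at most $2\varepsilon^2$. The total loss is therefore at most $(2+2\sqrt2)\varepsilon\le5\varepsilon$. ∎

*Proof of Theorem 3.3, part 2.* The operator $Mv=\sum_j\mu_j\langle x_j,v\rangle x_j$ is positive semidefinite with trace at most one. Given $U$, let $W$ be spanned by $Y$, the $x_j$ with $j\in U$, and the eigenvectors of $M$ with eigenvalue above $\varepsilon^7/(4k\kappa)$. This gives the dimension bound.

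Fix any policy with core $U$, take its phases, and put $D_p=E_{t_p}-P_WE_{t_p}$. This vector has norm at most one and is orthogonal to $W$, and in particular to the core features. Using $w_t\le1/H$ and the quotas,

$$\sum_{t\in[t_p,t_{p+1})}w_t\|P_{S_t}D_p\|^2\le\frac\kappa H\sum_{j\notin U}q_j\langle x_j,D_p\rangle^2\le\frac{k\kappa}{\varepsilon^3}\langle D_p,MD_p\rangle\le\frac{\varepsilon^4}4 .$$

The sum over all phases is at most $\varepsilon^2$. Within phase $p$, the vector $E_t-P_WE_t$ stays within $\varepsilon$ of $D_p$. By Cauchy–Schwarz,

$$\sum_{t<T}w_t\|P_{S_t}(E_t-P_WE_t)\|\le2\varepsilon.$$

By (4), the first $T$ rounds contribute at most $4\varepsilon$ to $|V-V_W|$. The later rounds contribute at most $\varepsilon$. ∎

### A.4 Constructing a Schedule

**Lemma A.3 (Approximating sums).** Let $X_1,\dots,X_n\subset\mathbb R^D$ be nonempty sets of at most $K$ points each. Suppose $\|z\|_\infty\le s_j$ on $X_j$, and $\sum_js_j\le s$. A *selection* picks one point from each set. If $D$, $K$ and $s/\gamma$ are bounded, one can efficiently list selections such that the sum of any selection is within $3\gamma$, in sup norm, of the sum of a listed one.

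*Proof.* Enumerate targets in a $\gamma$-net of $[-s,s]^D$. Also enumerate the choices for the at most $2Ds/\gamma$ indices with $s_j>\gamma/(2D)$. For the other indices, seek convex combinations of the points of $X_j$ that bring the total within $\gamma$ of the target. This is a linear program.

Any given selection makes one of these programs feasible, with a target within $\gamma$ of its sum. The constraints that couple different indices have rank at most $D$. At a vertex, at most $D$ indices therefore use more than one point. Choosing their points arbitrarily moves the total by at most $\gamma$. ∎

**Lemma A.4 (Scheduling).** Given a pair $(U,W)$ from Theorem 3.3, one can efficiently list policies with core $U$ such that, for every policy $\pi$ with core $U$, some listed $\pi'$ has $V_W(\pi')\ge V_W(\pi)-16\varepsilon$.

*Proof.* Let $d=\dim W$, and take the types $\mathcal T$ from Lemma A.2. A *class* is a pair $c=(p,\chi)$, where $1\le p\le4/\varepsilon^2$ is a phase index and $\chi$ is the profile of a feasible set. The number $C$ of classes is bounded. Set

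$$\gamma=\frac{\varepsilon^2}{10\,k\,d\,C\,|\mathcal T|},\qquad g=\max\{1,\lfloor\gamma T\rfloor\}.$$

Enumerate all vectors $(L_c)$ of multiples of $g$ in $[0,T+g)$ with $\sum_cL_c\ge T$. Their number is bounded because $g\ge\gamma T/2$. For each vector, proceed as follows.

**Plans and signatures.** Let $\bar q_j=T$ for $j\in U$, and $\bar q_j=q_j$ otherwise. A *plan* for feature $j$ is an integer vector $(n_{j,c})_c$ with $0\le n_{j,c}\le L_c$ and $\sum_cn_{j,c}\le\bar q_j$. Let $m_{j,p}$ be its total over the phases before $p$. The *signature* of the plan lists:

- $\theta_j(m_{j,p})P_Wu_j$, in an orthonormal basis of $W$, for every phase boundary $p$, including the last;
- $\mu_j\theta_j(m_{j,p})$ for every phase boundary $p$;
- $\mathbf 1[j\in\tau]\,n_{j,c}/T$ for every type $\tau$ and class $c$.

Summed over $j$, these give the projected error and the potential at each boundary, and the scaled exposure total of each type in each class.

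Every entry has magnitude at most $s_j=\|P_Wu_j\|+\mu_j+\bar q_j/T$. For a unit vector $v$, applying (2) to a sign vector gives $\sum_j|\langle v,u_j\rangle|\le1$. Hence $\sum_j\|P_Wu_j\|\le d$, and

$$\sum_js_j\le s:=d+1+|U|+k/\varepsilon^2 .$$

**Choosing plans.** Divide the plans for $j$ into cells according to the integers $\lfloor\theta_j(m_{j,p})s/\gamma\rfloor$ and $\lfloor n_{j,c}s/(\gamma\bar q_j)\rfloor$. The number of cells is bounded, and signatures in one cell differ by at most $\gamma s_j/s$ in each coordinate.

Since $\theta_j$ is monotone, a cell confines each $m_{j,p}$ to an interval, which binary search finds. Finding a plan in a cell is then an integer program in $C$ variables. Such programs are solvable in time a function of $C$ times a fixed polynomial [Lenstra, 1983; Kannan, 1987]. Keep one plan from each nonempty cell and apply Lemma A.3. Every family of plans then has total signature within $4\gamma$ of that of a listed family.

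**Turning plans into a policy.** Process the classes in order of phase. For $c=(p,\chi)$, open a block of $L_c$ rounds. For each type $\tau$, write a list containing each $j\in\tau$ in $n_{j,c}$ consecutive positions. Put entry $i=0,1,\dots$ in round $i\bmod L_c$ of the block, as long as $i<\chi(\tau)L_c$. Show any remaining entries one per round immediately after the block.

Because $n_{j,c}\le L_c$, no feature appears twice in a round. Each round of the block has at most $\chi(\tau)$ features of type $\tau$, so it is feasible. This schedule realizes the planned counts at every phase boundary. Follow it for $T$ rounds and then repeat the last set. The resulting policy has core $U$. Each feature occupies a cyclic interval in each block, so the policy changes sets $O(Cn)$ times and can be written down efficiently.

**Matching rounds.** Fix $\pi$ with core $U$ and take its phases, padding with empty phases if necessary. Let $N_c$ count its rounds of class $c$, and let $L_c$ be $N_c$ rounded up to a multiple of $g$. Then $L_c-N_c\le\gamma T$, and $L_c=0$ whenever $N_c=0$.

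The exposure counts of $\pi$ form valid plans. Let $\pi'$ come from a listed family whose total signature is within $4\gamma$ of theirs. Primes will refer to the schedule of $\pi'$.

For each class and type, the exposure total in this schedule is within $4\gamma T$ of $\chi(\tau)N_c$. So at most $4\gamma T$ entries are left over, and at most $(k+4)\gamma T$ positions are unfilled. By the choice of $\gamma$ and $T\le H/\varepsilon$:

- each phase is at least as long as in $\pi$, and the total excess length is at most $\varepsilon H/2$;
- at most $\varepsilon H/2$ block rounds fail to have their intended profile.

Match the $i$-th round of class $c$ in $\pi$ with the $i$-th round of block $c$, provided the latter has the intended profile and occurs before $T$. In each policy, at most $\varepsilon H$ of the first $T$ rounds are unmatched. These rounds contribute at most $2\varepsilon$ to the difference in $V_W$.

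**Comparing matched rounds.** Let $t,t'$ be matched in phase $p$. Then $|t-t'|\le2\varepsilon H$. By (5), differences in discount weights contribute at most $4\varepsilon$ over all pairs.

We have $\|E_t-E_{t_p}\|\le\varepsilon$ and $\|P_W(E_{t_p}-E'_{t'_p})\|\le4\gamma\sqrt d\le\varepsilon$. If phase $p$ of $\pi$ is a single round, only one of its blocks is nonempty, so $t'=t'_p$. Otherwise, by Lemma A.1 and the signature bound, the schedule's potential falls by at most $\varepsilon^2+8\gamma\le2\varepsilon^2$ during the phase. In both cases $\|E'_{t'}-E'_{t'_p}\|\le2\varepsilon$.

Thus $\|P_WE_t-P_WE'_{t'}\|\le4\varepsilon$. The two sets have equal profiles and $Y\in W$. By (4) and Lemma A.2, the two rewards in $V_W$ differ by at most $8\varepsilon+2\varepsilon$. The total difference is at most $(2+4+10)\varepsilon$. ∎

### A.5 The Approximation Scheme

*Proof of Theorem 4.1.* Apply Lemma A.4 to each pair from Theorem 3.3. Let $\pi$ be the policy from part 1 of that theorem, and let $\pi'$ be its listed counterpart. Applying part 2 to both,

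$$V(\pi')\ge V_W(\pi')-5\varepsilon\ge V_W(\pi)-21\varepsilon\ge V(\pi)-26\varepsilon\ge V^\star-31\varepsilon.$$

To evaluate a candidate, round each learning curve down to multiples of $\varepsilon$. By (2) and (4), rewards change by at most $2\varepsilon$. The rounded reward changes only when the set changes or a rounded curve drops. There are $O(Cn+n/\varepsilon)$ such times, found by binary search. An interval $[t,t')$ has weight $\delta^t-\delta^{t'}$, which we approximate by repeated squaring.

Each value is thus estimated efficiently to within $3\varepsilon$. The candidate with the best estimate has value at least $V^\star-37\varepsilon$. Running the algorithm with $\varepsilon/259$ in place of $\varepsilon$ and undoing the rescaling proves the theorem. ∎

*Proof of Corollary 4.2.* Let $\Lambda_0\le2\Lambda$ be the scale under $\Sigma_0$. If $v$ has coefficient vector $b$, then

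$$\|P_Sv\|^2=b^\top\Sigma b-\min_{\operatorname{supp}z\subseteq S}(b-z)^\top\Sigma(b-z).$$

Replacing $\Sigma$ by $\Sigma_0$ changes each of the two terms by at most $\rho\,b^\top\Sigma_0b$. Every reward therefore changes by at most $4\rho\Lambda_0$. An $(\varepsilon/2)$-optimal policy for $\Sigma_0$ has error at most $(\varepsilon/2+8\rho)\Lambda_0\le(\varepsilon+16\rho)\Lambda$ under $\Sigma$. ∎

### A.6 Hardness with Two Tests

*Proof of Theorem 5.1.* We use the gap version of bounded three-dimensional matching [Petrank, 1994]. There are constants $D\ge3$ and $\beta>0$ for which the following is NP-hard. Given triples on $N$ elements, with each element in at most $D$ triples, distinguish between:

- YES: there are $N/3$ disjoint triples;
- NO: every disjoint family has at most $(1-\beta)N/3$ triples.

**Construction.** Let $\omega=\rho/(2D)\le1/12$ and $n=\lceil4N/\omega\rceil$, so that $\omega/5\le N/n\le\omega/4$. Create a feature for each element and each triple, and add filler features to reach $n$. There are at most $n/48$ elements and at most $n/48$ triples. Let $A$ be the adjacency matrix joining each triple to its elements. Set

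$$\Sigma=\Sigma_0-\omega A,\qquad a_j=2/n,\qquad H=NL .$$

Let $e_j=-1/n$ for triples and $e_j=1/n$ otherwise. Since $\|\omega A\|\le\rho/2$ and $\Sigma_0\succeq I/2$, the covariance condition holds. Also $\Lambda\le4$.

Let $s_t=\sum_j\theta_j(m_j(t))e_j\in[-1,1]$. Every feature satisfies $\langle x_j,Y\rangle=1+O(1/n)$ and $\langle x_j,E_t\rangle=s_t/2+O(1/n)$. Hence

$$r(S,E_t)=(1-s_t^2/4)R(S)+O(1/n),\qquad R(S)=\mathbf 1^\top\Sigma_{SS}^{-1}\mathbf 1 .$$

If $S$ consists of a triple and one of its elements, then $R(S)=R^\star:=4/(3-2\omega)\in[1,3/2]$. Every other feasible set has $R(S)\le4/3\le R^\star-8\omega/9$. Call a round *bad* if it uses such a set. Then

$$r(S_t,E_t)\le R^\star(1-s_t^2/4)-\tfrac23\omega\,\mathbf 1[t\text{ is bad}]+O(1/n).\tag{7}$$

Write $s_t=s_0-z_t/n$. Thus $z_t$ is the sum of $1-\theta_j(m_j(t))$ over non-triples, minus the same sum over triples. Define

$$\bar z_t=\tfrac23\min\{t/L,N\},\qquad\bar s_t=s_0-\bar z_t/n\in[\tfrac12,1],\qquad\bar V=\sum_tw_tR^\star(1-\bar s_t^2/4).$$

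**YES instances.** Go through the matching one triple at a time. Show the triple $L$ times with each of its elements, and repeat the final pair forever. No round is bad and $|z_t-\bar z_t|\le1$. So $V^\star\ge\bar V-O(1/n)$.

**NO instances.** Fix a policy, and let $b_t$ count the bad rounds before $t$. Deleting these rounds lowers $z_t$ by at most $2b_t/L$. Among the remaining rounds, delete those whose element has already appeared in $L$ remaining rounds. This does not lower $z_t$.

Let $\ell_i\in[0,3]$ be the number of surviving rounds that use triple $i$, divided by $L$. Then

$$z_t\le\frac{2b_t}L+\sum_i(\ell_i-1)_+ .$$

Since $(\ell-1)_+\le2\ell/3$ on $[0,3]$ and $\sum_i\ell_i\le\min\{t/L,N\}$, the sum is at most $\bar z_t$.

The $\ell_i$ are also the loads of a fractional assignment of elements to triples containing them. The sum is convex in this assignment, so its maximum is attained at an integral one. There, $(\ell-1)_+\le\ell/2+\frac12\mathbf 1[\ell=3]$, and triples of load three are disjoint. The sum is therefore at most $N/2+(1-\beta)N/6=2N/3-\beta N/6$. Combining the two bounds,

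$$z_t\le\bar z_t+\frac{2b_t}L-\frac{\beta N}6\mathbf 1[t\ge H].$$

By concavity of $1-s^2/4$ and $\bar s_t\in[\frac12,1]$,

$$1-\frac{s_t^2}4\le1-\frac{\bar s_t^2}4+\frac{b_t}{nL}-\frac{\beta N}{24n}\mathbf 1[t\ge H].$$

Now $\sum_tw_tb_t\le H\sum_{t\text{ bad}}w_t$ and $R^\star H/(nL)\le3\omega/8$. The penalty in (7) thus outweighs the gain from bad rounds. As $\delta^H\ge1/4$, every policy has

$$V\le\bar V-\beta\omega/480+O(1/n).$$

Take $c=\beta/(10^4D)$, so that $c\rho\Lambda\le\beta\omega/1250$. For large $N$, estimating the value of a $c\rho$-optimal policy distinguishes the two cases. ∎

### A.7 Limits on the Form of the Guarantee

*Proof of Theorem 5.2.* Learning is one-shot throughout, and unspecified correlations are zero. In each construction the off-diagonal part of $\Sigma$ has norm at most $3/4$. Independent set and vertex cover are APX-hard on cubic graphs [Alimonti and Kann, 2000].

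**Part 1.** Given a cubic graph on $N$ vertices, create a feature for each vertex and an extra feature $0$. Let $\Sigma_{ij}=1/6$ on edges and $\Sigma_{0i}=1/(4N)$. For vertices, set $a_i=1/9$ and $e_i=1$. Set $a_0=0$, $e_0=-6N$ and $H=N$.

Then $\langle x_i,Y\rangle=1/6$ for vertices and $\langle x_0,Y\rangle=1/36$, so every reward is at most $1/36$. The first showing of feature $0$ has reward at most $1/36-25N^2$. Showing nothing from that round onward is better, so an optimal policy never shows feature $0$. For a vertex $i$ we then have

$$\langle x_i,E_t\rangle=-\mathbf 1[i\text{ was shown}]-\tfrac16\,\#\{\text{neighbors of }i\text{ that were shown}\}.$$

Its reward is $1/36$ if neither it nor a neighbor has been shown, and at most zero otherwise. Hence $V^\star=(1-\delta^\iota)/36$, where $\iota$ is the independence number. Consecutive possible values differ by at least $1/(144N)$, while $\Lambda\le49N^2$. An $\varepsilon$-optimal policy with $\varepsilon=10^{-4}N^{-3}$ therefore determines $\iota$.

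**Part 2.** Take a Subset Sum instance with positive integers $b_1,\dots,b_N$ and target $B\ge1$. Use features $0,\dots,N+1$, with $Y=x_0$, $\sigma=0$ and $e_0=0$. Put $K=\sum_j(1+16N^2b_j^2)$ and $H=2^{n+2}K$. For $1\le j\le N$, set

$$\Sigma_{0j}=\frac1{4N},\quad e_j=4Nb_j,\qquad\text{and}\qquad\Sigma_{0,N+1}=\frac1{4H},\quad e_{N+1}=-4HB .$$

Until feature $N+1$ is shown, test $0$ has loss $(\sum_{j\text{ not shown}}b_j-B)^2$. Every other action has loss at least $1/2$. The first showing of feature $N+1$ has loss at least $e_{N+1}^2\ge H$.

If some subset sums to $B$, show each item outside it once and then commit to test $0$. This gives $J^\star\le K$. Otherwise, every round before feature $N+1$ is shown costs at least $1/2$, so $J^\star\ge H/2>2^nK$. A $2^n$-approximation distinguishes these cases.

**Part 3.** We use the construction of Guan et al. [2026] with a constant correlation $\omega\le1/6$. Let $A$ be the adjacency matrix of a cubic graph. Set $\Sigma=I+\omega A$, $a=\mathbf 1$ and $e=0$, so $\Lambda\le2n$. If $S$ leaves $u(S)$ edges uncovered, the Schur complement formula gives its loss as

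$$\sigma^2+n-|S|+2\omega\,u(S)-\omega^2b^\top\Sigma_{SS}^{-1}b,\qquad b=A_{S\bar S}\mathbf 1,\quad\bar S=[n]\setminus S .$$

The subtracted term lies in $[0,18n\omega^2]$. Try every budget, and consider the run in which $k$ is the minimum size of a vertex cover. Then $k\ge n/2$.

An $\omega^2$-optimal policy contains a set with loss at most $\sigma^2+n-k+2n\omega^2$. This set has $u(S)\le10n\omega$, so it extends to a cover of size at most $(1+20\omega)k$. For small enough $\omega$, this contradicts APX-hardness. ∎

### A.8 Harmless Learning and Unknown Signs

*Proof of Theorem 6.1.* We return to the rescaled units. For $s\in[0,1]^n$, let $z(s)=(\sqrt{\mu_j}\,s_j)_j$. Define $g_v\in\mathbb R^n$ to have entries $\langle v,u_j\rangle/\sqrt{\mu_j}$ under harmless learning, and $|\langle v,u_j\rangle|/\sqrt{\mu_j}$ under unknown signs.

Applying (2) to the vector $(\langle v,u_j\rangle/\mu_j)_j$ and using Cauchy–Schwarz gives $\sum_j\langle v,u_j\rangle^2/\mu_j\le\|v\|^2$. Thus $\|g_v\|\le\|v\|$ and $\|g_v-g_{v'}\|\le\|v-v'\|$.

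In both settings, the reward in state $s=(\theta_j(m_j))_j$ is $\|P_SY\|^2-h_S(s)^2$, where

$$h_S(s)=\max\{g_v\cdot z(s):\ v=P_Sv,\ \|v\|\le1\}.$$

The function $h_S$ takes values in $[0,1]$, is non-decreasing in $s$, and is $1$-Lipschitz in $z(s)$. Let $\mathcal V_S$ be an $\varepsilon$-net of the ball in this maximum that contains $0$. The union $\mathcal V$ of these nets over feasible $S$ has polynomial size.

**Sketches.** For every $z$ with $\|z\|\le1$, there is a *sketch* $\tilde z$ such that $|g_v\cdot(z-\tilde z)|\le\varepsilon$ for all $v\in\mathcal V$, and $\tilde z$ is a sum of at most $1/\varepsilon^2$ vectors $\pm\varepsilon g_v$. To find it, start from zero. While some $v$ violates the bound, add $\pm\varepsilon g_v$ with the sign of the violation. Each step lowers $\|z-\tilde z\|^2$ by more than $\varepsilon^2$. In particular, there are polynomially many possible sketches.

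**Linear program.** Enumerate the divisions of $[0,T)$ into at most $4/\varepsilon^2$ phases, together with a sketch $\tilde z_p$ for each phase. Let phase $p$ have length $L_p$ and total weight $\bar w_p$. Put

$$\tilde h_{p,S}=\min\Big\{1,\max_{v\in\mathcal V_S}g_v\cdot\tilde z_p\Big\},\qquad\tilde r_{p,S}=\|P_SY\|^2-\tilde h_{p,S}^2 .$$

Choose distributions $\lambda_p$ over feasible sets and vectors $s^p\in[0,1]^n$ to maximize $\sum_p\bar w_p\sum_S\lambda_p(S)\,\tilde r_{p,S}$. Writing $m_{j,p}=\sum_{p'<p}L_{p'}\sum_{S\ni j}\lambda_{p'}(S)$, the constraints are

$$s^p_j\ge\theta_j(m_{j,p})\quad\text{for all }j,p,\qquad g_v\cdot z(s^p)\le g_v\cdot\tilde z_p+\varepsilon\quad\text{for all }v\in\mathcal V\text{ and }p .$$

We interpolate $\theta_j$ linearly. By convexity, this is a linear program of polynomial size. Keep the best solution over all guesses.

To bound its objective from below, take an optimal policy and its phases from Lemma A.1. Let $s^p$ be its state at the start of phase $p$, let $\tilde z_p$ be a sketch of $z(s^p)$, and let $\lambda_p$ be its empirical distribution of sets in that phase. This solution is feasible.

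Throughout phase $p$, the true $h_S$ is within $3\varepsilon$ of $\tilde h_{p,S}$, since the phase, the net and the sketch each contribute $\varepsilon$. Rewards therefore differ by at most $6\varepsilon$. Averaging the weights within phases costs at most $2\varepsilon$ by (5), and truncation costs at most $\varepsilon$. The best objective is thus at least $V^\star-9\varepsilon$.

**Rounding.** In each round of phase $p$, draw a set independently from $\lambda_p$. After $T$ rounds, repeat the last set.

The count $X$ of feature $j$ at the start of phase $p$ has mean $m=m_{j,p}$ and variance at most $m$. If $m=0$, then $X=0$. If $X<m$, convexity gives

$$\theta_j(X)-\theta_j(m)\le\frac{m-X}m\,\big(1-\theta_j(m)\big),\qquad1-\theta_j(m)\le\min\{1,\eta m\}\le\sqrt{\eta m}.$$

Hence $\mathbb E\,(\theta_j(X)-s^p_j)_+^2\le\eta$. This bound persists throughout the phase, because counts only grow.

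Let $s$ be the state in any round of phase $p$. Monotonicity, the Lipschitz property and the program's constraints give, for every feasible $S$,

$$h_S(s)\le h_S(s^p)+\big\|z\big((s-s^p)_+\big)\big\|\le\tilde h_{p,S}+2\varepsilon+\big\|z\big((s-s^p)_+\big)\big\|.$$

The last term has expectation at most $\sqrt\eta$. Each round's expected reward is therefore at most $4\varepsilon+2\sqrt\eta$ below its value in the program. The tail costs at most $\varepsilon$, so the expected value is at least $V^\star-14\varepsilon-2\sqrt\eta$. Replacing $\varepsilon$ by $\varepsilon/98$ and undoing the rescaling completes the proof. ∎
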